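\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Instance-Optimal Federated Learning over Ground-to-Satellite Networks: Learning Which Samples to Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

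\begin{abstract}
Ground devices and satellites that train a model together can afford only a limited number of sample gradients per round. The non-convex convergence theorem of Han et al.\ for this setting pays for the full variance of the local data, through a Lipschitz condition on the gradient as a function of the sample. In this paper, we drop that condition and replace the worst-case variance by quantities that belong to the loss being trained. First, with the same aggregation rule and budgets, learned mini-batches reduce the variance term from the trace of a gradient Gram matrix to its spectral tail, plus a term that does not accumulate over rounds. Second, one protocol competes with every sampling design at once. If some unknown design estimates the gradient to accuracy $\epsilon$ in $m^\star$ rounds, the protocol finds an $O(\epsilon)$-stationary point in $11m^\star L\Delta/\epsilon^2$ expected rounds plus an additive learning cost, where $L$ is the smoothness and $\Delta$ the initial gap. We prove that the leading term is optimal up to absolute constants for every compact convex class of Gram matrices, even among protocols that know the class. For proportional budgets, the learning cost is necessary up to logarithmic factors.
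\end{abstract}
\begin{IEEEkeywords}
Federated learning, LEO satellites, non-convex optimization, mini-batch design, lower bounds
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains a shared model on data spread over many devices. Where no terrestrial infrastructure exists, low Earth orbit (LEO) satellites can take over the work of the server. In the architecture of Han, Hosseinalipour, Love, Chiang and Brinton \cite{han}, satellites also train on data offloaded from the ground. Battery and coverage constraints then limit how many samples each device or satellite can process in a round.

\subsection{Motivation and Challenge}
\textbf{Motivation: the cost of small mini-batches.} Theorem~1 of \cite{han} quantifies the effect of this limit. It assumes that the sample gradient is $\rho$-Lipschitz in the sample. A uniform mini-batch of size $\lambda$ from data of variance $V$ then has gradient variance of order $\rho^2V/\lambda$, and the resulting guarantee needs order $\epsilon^{-4}$ rounds to reach gradient norm $\epsilon$. This guarantee is the same for all losses with the same constants.

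\textbf{Exemplary structures.} A particular loss can be much easier. Sensor readings may be high-dimensional while the gradient depends on a few hidden physical variables. The sample gradients may be close to low rank, or a small weighted subset may represent the whole dataset. In each case a good mini-batch exists, but nobody knows it in advance, and the distances between raw samples need not reveal it.

\textbf{Key questions.} Can the network find such structure while it trains, within the same budgets? Can it converge as fast as if it had been told the best way to sample? Could local steps or control variates do better still? What does it cost not to know the structure? One difficulty is that a poor mini-batch may look fine until the whole dataset is examined. Another is that, on a non-convex loss, a short run of bad steps can undo a long run of good ones.

\subsection{Main Contributions}
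We answer these questions for a smooth global objective. Write $T=L\Delta/\epsilon^2$, and let $n$ be the total number of samples.
\begin{itemize}
\item We strengthen the convergence bound of \cite{han} for the same aggregation rule, learning rates and budgets. The trace of the gradient Gram matrix is replaced by its spectral tail, plus a term that does not accumulate over rounds (Theorem~\ref{thm:1}).
\item We give a protocol whose expected number of rounds is $11m^\star T$ plus a learning cost, where $m^\star$ is the number of rounds that the best sampling design \emph{for the given loss} needs for one gradient estimate (Theorem~\ref{thm:2}). For proportional budgets and weights of logarithmic word length, the learning cost is $\tilde O(m^\star n)$. A polynomial-time version competes with all low-rank structures.
\item We prove that the leading term is optimal, with no logarithmic loss, for every compact convex class of Gram matrices (Theorem~\ref{thm:3}). We also prove that a learning cost of order $m^\star n$ cannot be avoided (Theorem~\ref{thm:4}).
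\item We derive explicit rates. If the gradient is Lipschitz in $s$ unknown features, the leading term falls from $\epsilon^{-4}$ to the optimal $\epsilon^{-4+4/(s+2)}$. For gradients of bounded rank it falls to $\epsilon^{-2}$.
\end{itemize}

\subsection{Related Works}
\textbf{Convergence of FL and stochastic methods.} The analyses in \cite{han} and its successor \cite{han2} follow the descent argument for stochastic gradient descent (SGD) \cite{ghadimi}. More general variance conditions are treated in \cite{wang}. The rate $\epsilon^{-4}$ is optimal if only a variance bound is available \cite{arjevani}. If every sample loss is smooth, PAGE \cite{page} uses $O(n+\sqrt n\,T)$ gradients, which was recently shown to be optimal in the worst case \cite{peng}. We do not assume smooth sample losses, and our bounds adapt to the individual loss.

\textbf{Sampling from known geometry.} Stratified \cite{haber,zhao} and determinantal \cite{bardenet} sampling use the positions of the samples to reduce variance; see \cite{dereich} for the related theory of Lipschitz quadrature. These methods must be given the geometry in which the gradient is regular.

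\textbf{Sampling from observed gradients.} Mini-batches have been built by coreset selection \cite{craig}, recombination \cite{cosentino}, gradient clustering \cite{faghri} and adaptive importance sampling \cite{elhanchi}. Two works are closest to ours. Borsos et al.\ \cite{borsos} compete with mixtures of a given list of sampling distributions, with regret polynomial in the length of the list and in the horizon. Jadbabaie, Makur and Shah \cite{jadbabaie} learn weights that exploit approximate low rank in FL, under strong convexity, smoothness in the data and non-singularity conditions. We know of no earlier guarantee that competes with all designs on non-convex losses and comes with a matching lower bound.

\textbf{Tools that we borrow.} Our mini-batches are balanced samples \cite{deville}, drawn by the sub-isotropic rounding of Bansal and Garg \cite{bansalgarg,bansal}. Stored models are used as in SVRG \cite{svrg}. The matrix potentials, and the idea of allowing extra rank, come from online principal component analysis and row sampling \cite{warmuth,boutsidis,cohen}. One of our learners is weighted majority \cite{littlestone}. The lower bounds use the randomly rotated chains of \cite{carmon,arjevani} and Bakhvalov's passage to a random input \cite{bakhvalov}. Hiding each link in an average over many samples also underlies \cite{peng}.

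\subsection{Organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:alg} describes the algorithms. Sections~\ref{sec:conv} and \ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:cases} works out examples, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{System Model and Overview of Approach}\label{sec:model}
We use the network of \cite{han}. It has $J$ clusters of clients, and each client offloads part of its data once to the satellite above it. The offloading pattern is arbitrary and fixed. Successive satellites over a cluster hand over their state, so we treat them as a single node.

Let $i=1,\dots,N$ index the clients and satellite nodes that hold data. Node $i$ has a dataset $D_i$ of size $n_i$, and $n=\sum_in_i$. Samples count as distinct even when their values agree. If the cluster of node $i$ has $n'$ samples in total, put $p_i=n_i/(Jn')$, so that $\sum_ip_i=1$. The objective of \cite{han} is
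\begin{equation}
F(\w)=\sum_ip_i\ell_i(\w),\quad \ell_i(\w)=\frac1{n_i}\sum_{x\in D_i}\ell(x;\w),
\end{equation}
where each $\ell(x;\cdot)$ is differentiable on $\R^d$. A sample $x\in D_i$ has weight $\mu_x=p_i/n_i$ in $F$.

In round $r$, node $i$ can make $\lambda_i^r\in\{1,\dots,n_i\}$ \emph{evaluations}. Each returns $\ell(x;\w)$ and $\nabla\ell(x;\w)$ for one $x\in D_i$ and one $\w$. We count rounds and do not charge for other arithmetic. The local step and the two aggregation stages analyzed in \cite{han} together amount to
\begin{equation}\label{eq:update}
\w^{r+1}=\w^r-\eta_r\sum_ip_i\,\tilde\g_i^r,
\end{equation}
where $\tilde\g_i^r$ is a mini-batch estimate of $\nabla\ell_i(\w^r)$.

\textbf{Gradient Gram matrices.} For $x\in D_i$, let $\xi_x(\w)=\nabla\ell(x;\w)-\nabla\ell_i(\w)$. Define
\begin{equation}
\K(\w)=\big[\langle\xi_x(\w),\xi_{x'}(\w)\rangle\big]_{x,x'}\in\R^{n\times n},
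\end{equation}
and let $\K_i(\w)$ be its $D_i\times D_i$ block divided by $n_i$. Thus $\tr\K_i(\w)$ is the gradient variance at node $i$. We call an $n\times n$ matrix \emph{admissible} if, like $\K(\w)$, it is positive semidefinite and annihilates the indicator vector of every $D_i$.

Let $\Pi_W$ be the orthogonal projector onto a subspace $W$. For $\Sm\succeq0$ with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, write $\|\Sm\|=\sigma_1$ and
\begin{equation}\label{eq:tail}
\tail_k(\Sm)=\sum_{j>k}\sigma_j=\min_{\dim W\le k}\tr\big((\I-\Pi_W)\Sm\big).
\end{equation}
The variance that remains at node $i$ after the best $k$ directions are removed is
\begin{equation}\label{eq:tau}
\tau_i^2(k)=\min_{\dim W\le k}\ \sup_{\w}\ \tr\big((\I-\Pi_W)\K_i(\w)\big).
\end{equation}
We also put $\nu=\sup_{i,\w}\|\K_i(\w)\|$.

\textbf{Sampling designs.} Outside Algorithm~\ref{alg:1} and Theorem~\ref{thm:1}, budgets are constant: $\lambda_i^r=\lambda_i$. Let $\Lambda=\sum_i\lambda_i$. A \emph{pass} evaluates all samples at one model and takes $P=\max_i\lceil n_i/\lambda_i\rceil$ rounds. Budgets are \emph{proportional} if $\lambda_i/n_i$ does not depend on $i$, in which case $P\Lambda\le2n$.

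An \emph{$m$-round rule} is a vector $\av\in\R^n$ whose restriction to each $D_i$ has sum $p_i$ and at most $m\lambda_i$ nonzero entries. Its estimate $\g_\av(\w)=\sum_xa_x\nabla\ell(x;\w)$ takes $m$ rounds to compute, and
\begin{equation}\label{eq:err}
\|\g_\av(\w)-\nabla F(\w)\|^2=\av^\top\K(\w)\av .
\end{equation}
Let $\cA_m$ be the set of these rules. For a word length $B\ge1$, let $\cA_m^B$ consist of those of the form $a_x=p_iz_x/\sum_{x'\in D_i}z_{x'}$ with integers $|z_x|\le2^B$. The sets $\cA_m^B$ increase with $B$, and their union is dense in $\cA_m$. Listing $m\Lambda$ pairs $(x,z_x)$ shows that
\begin{equation}\label{eq:count}
\ln|\cA_m^B|\le m\Lambda(\ln n+2B).
\end{equation}
A \emph{design} is a probability distribution on rules, and it may be biased. Uniform mini-batches ($B=1$), stratified sampling ($B=\lceil\log_2n\rceil$) and weighted coresets are examples.

For a set $\cK$ of admissible matrices, let $m_\cK^B(\epsilon)$ be the least $m\ge1$ for which some design $\pi$ on $\cA_m^B$ satisfies
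\begin{equation}\label{eq:mstar}
\E_{\av\sim\pi}[\av^\top\K\av]\le\epsilon^2\quad\text{for all }\K\in\cK .
\end{equation}
The exact rule $(\mu_x)_x$ shows that $m_\cK^B(\epsilon)\le P$. Our benchmark for a given loss is
\begin{equation}
m^\star=m^B_{\cK}(\epsilon)\quad\text{with}\quad\cK=\{\K(\w):\w\in\R^d\}.
\end{equation}

\textbf{Goal and overview of approach.} We want to make one step of descent every $O(m^\star)$ rounds without knowing the design in (\ref{eq:mstar}). Our first algorithm keeps (\ref{eq:update}) and spends a quarter of each budget on learning the leading eigenvectors of $\K_i$. Our second algorithm checks from time to time that the objective has decreased. When it has not, the algorithm returns to the last accepted model, locates a point where its sampling was poor, and learns from that point.

\section{Proposed Algorithms}\label{sec:alg}

\subsection{Building Block: Balanced Mini-Batches}
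For a node $i$ and an $n_i\times n_i$ matrix $\Sm\succeq0$, let $\Pi_q(\Sm)$ project onto the span of the all-ones vector $\mathbf1$ and $q-1$ leading eigenvectors of $\Sm$. Ties are broken by a fixed rule.

\begin{lemma}\label{lem:bal}
Let $b\le n_i$ and $1\le q\le b/8$. There is a randomized routine $\mathrm{Balance}(b,q,\Sm)$ that selects at most $3b/4$ samples of $D_i$, with nonnegative weights summing to one, such that for every $\w$ their weighted gradient $\tilde\g_i$ is unbiased and
\begin{equation}
\E\|\tilde\g_i-\nabla\ell_i(\w)\|^2\le\frac4b\tr\big((\I-\Pi_q(\Sm))\K_i(\w)\big).
\end{equation}
The selection uses no evaluations and at most $n_i$ semidefinite programs.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

\subsection{FL with Learned Mini-Batches}
Fix the learning rates and budgets, and let $\lambda_i=\min_r\lambda_i^r$. Let $\mathcal B$ be any set of nodes with $\lambda_i\ge16$. Nodes outside $\mathcal B$ sample uniformly without replacement, as in \cite{han}. For $i\in\mathcal B$, put
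\begin{equation}
k_i=\Big\lfloor\frac{\lambda_i}{16}\Big\rfloor,\quad H_i=\Big\lceil\frac{n_i}{4k_i}\Big\rceil,\quad \M_i^r=\frac{\eta_r^2}{\lambda_i^r}\K_i(\w^r).
\end{equation}
Such a node splits the rounds into epochs of length $H_i$ and runs Algorithm~\ref{alg:1}. It makes at most $3\lambda_i^r/4+4k_i\le\lambda_i^r$ evaluations in round $r$ and uploads one vector. All random draws are independent.

\begin{algorithm}[t]
\small
\caption{Learned mini-batches at a node $i\in\mathcal B$}\label{alg:1}
\begin{algorithmic}[1]
\STATE $\Sm\leftarrow0$
\FOR{epoch $t=0,1,\dots$}
\STATE Pick a round $r_t$ of this epoch uniformly, and store $\w^{r_t}$ when it arrives
\FOR{each round $r$ of the epoch}
\STATE Form $\tilde\g_i^r$ for (\ref{eq:update}) with $\mathrm{Balance}(\lambda_i^r,2k_i,\Sm)$
\STATE If $t\ge1$, evaluate the next $4k_i$ samples at $\w^{r_{t-1}}$
\ENDFOR
\STATE If $t\ge1$, set $\Sm\leftarrow\Sm+H_i\M_i^{r_{t-1}}$
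\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Audited Descent}
Algorithm~\ref{alg:2} keeps a \emph{level} $m$ and a \emph{learner}, which supplies a design on $\cA_m$. A rule \emph{misses} at $\w$ if $\|\g_\av(\w)-\nabla F(\w)\|>5\epsilon$. Given a pass at $\w$, the learner decides whether to \emph{flag} $\w$, and it can be \emph{updated} at a flagged point. Each learner comes with an integer $u$ that controls when the level is doubled.

Let $h$ be the least integer $h\ge4$ with
\begin{equation}\label{eq:h}
h(P+h)\le e^{\sqrt h/21},
\end{equation}
so that $h=O(\ln^2(2P))$. Steps are grouped into \emph{blocks} of length $h$. A run of $j$ steps is \emph{productive} if it lowers $F$ by at least $j\epsilon^2/L$. When an unproductive run is split in two, one part is unproductive. Bisection therefore finds an unproductive block, with one pass per split.

\begin{algorithm}[t]
\small
\caption{Audited descent}\label{alg:2}
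\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w^0$, $L$, $\epsilon$ and a learner
\STATE $\w\leftarrow\w^0$, $m\leftarrow1$; compute $F(\w)$ by a pass
\LOOP
\STATE \textbf{Step 1 (trial).} Set $\vv_0=\w$ and $H=h\lceil P/(mh)\rceil$
\FOR{$s=0,\dots,H-1$}
\STATE Draw a fresh rule $\av$ from the learner; compute $\g=\g_\av(\vv_s)$
\STATE $\vv_{s+1}=\vv_s-(\epsilon/L)\,\g/\|\g\|$, with $0/0=0$
\ENDFOR
\STATE \textbf{Step 2 (check).} Compute $F(\vv_H)$ by a pass
\IF{the trial is productive}
\STATE $\w\leftarrow\vv_H$
\ELSE
\STATE \textbf{Step 3 (audit).} Find an unproductive block by bisection, and make a pass at the starting point of each of its $h$ steps
\STATE If one of them has $\|\nabla F\|\le24\epsilon$, \textbf{output} it and stop
\STATE If any is flagged, update the learner at the first such point
\STATE After $mu$ updates at level $m$, double $m$ and reset the learner
\ENDIF
\ENDLOOP
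\end{algorithmic}
\end{algorithm}

\textbf{Universal learner.} The design $\pi$ starts as the uniform distribution on $\cA_m^B$. A point is flagged if the rules that miss there have $\pi$-probability above $1/8$. An update halves the weights of those rules and renormalizes. We take $u=\lceil31\Lambda(\ln n+2B)\rceil$. This learner takes exponential time, and its audits require the nodes to upload individual sample gradients.

\textbf{Spectral learner.} Here all $\lambda_i\ge16$. A node with $m\lambda_i\ge n_i$ uses all its data. Every other node starts from $\Sm_i=0$ and samples with $\mathrm{Balance}(m\lambda_i,q_i,\Sm_i)$, where $q_i=\lfloor m\lambda_i/8\rfloor$. For these nodes, define
\begin{align}
\A_i(\w)&=\frac{4p_i^2}{3m\lambda_i\epsilon^2}\K_i(\w),\\
\delta_i(\w)&=\tr\big((\I-\Pi_{q_i}(\Sm_i))\A_i(\w)\big).
\end{align}
A point is flagged if $\sum_i\delta_i(\w)>1$, and an update adds $\A_i(\w)$ to each $\Sm_i$. We take $u=\Lambda$. This learner runs in polynomial time. For each audited point, a node uploads only $\nabla\ell_i(\w)$ and $\delta_i(\w)$.

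\section{Convergence Analysis}\label{sec:convergence}\label{sec:conv}
Our standing assumption is weaker than the smoothness assumption of \cite{han}, which concerns every $\ell_i$.

\begin{assumption}\label{as:1}
(Smoothness) $\nabla F$ is $L$-Lipschitz, and $F(\w^0)-\inf F\le\Delta$.
\end{assumption}

We recall the second assumption of \cite{han} for comparison only.

\begin{assumption}\label{as:2}
(Data variability) $\|\nabla\ell(x;\w)-\nabla\ell(x';\w)\|\le\rho\|x-x'\|$ for all $\w$ and all $x,x'$ at the same node.
\end{assumption}

Let $V_i$ be the sample variance of $D_i$, with denominator $n_i-1$, and let $\Gamma_R=\sum_{r<R}\eta_r$. For $\eta_r\le1/(2L)$, the argument of \cite[Theorem~1]{han} bounds the left side of (\ref{eq:main}) below by
\begin{equation}\label{eq:old}
\frac{2\Delta}{\Gamma_R}+O\bigg(\frac{L}{\Gamma_R}\sum_{r<R}\eta_r^2\sum_ip_i\Big(1-\frac{\lambda_i^r}{n_i}\Big)\frac{\rho^2V_i}{\lambda_i^r}\bigg).
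\end{equation}
The printed statement has an extra sum over rounds, $\rho$ in place of $\rho^2$, and weights that presume clusters of equal size. We compare with the repaired form (\ref{eq:old}).

\begin{theorem}\label{thm:1}
(Convergence bound) Let Assumption~\ref{as:1} hold and $0<\eta_r\le1/L$. If the nodes in $\mathcal B$ run Algorithm~\ref{alg:1}, then (\ref{eq:update}) satisfies
\begin{equation}\label{eq:main}
\frac1{\Gamma_R}\sum_{r<R}\eta_r\E\|\nabla F(\w^r)\|^2\le\frac{2\Delta}{\Gamma_R}+\frac L{\Gamma_R}\sum_ip_i^2\Omega_i .
\end{equation}
Here, for $i\in\mathcal B$ and $\bar\M_i=\sum_{r<R}\E\M_i^r$,
\begin{align}
\Omega_i=\min\Big\{&4\tr\bar\M_i,\nonumber\\
&70\tail_{k_i}(\bar\M_i)+22n_i\E\max_{r<R}\|\M_i^r\|\Big\},\label{eq:omega}
\end{align}
while for $i\notin\mathcal B$, with $0/0=0$,
\begin{equation}\label{eq:unif}
\Omega_i=\sum_{r<R}\frac{\eta_r^2(n_i-\lambda_i^r)}{(n_i-1)\lambda_i^r}\,\E\tr\K_i(\w^r).
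\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

Writing a variance as an average over pairs shows that Assumption~\ref{as:2} gives $\tr\K_i\le(1-1/n_i)\rho^2V_i$. Hence (\ref{eq:main}) implies (\ref{eq:old}) whenever $\lambda_i^r\le n_i/2$ on $\mathcal B$, and in particular for $\mathcal B=\emptyset$. The factors $p_i^2$ and the formula (\ref{eq:unif}) are standard.

The new part is the second line of (\ref{eq:omega}). The $k_i$ largest eigenvalues enter only through a maximum over rounds, where (\ref{eq:old}) pays for them in every round. For constant budgets, with all nodes in $\mathcal B$, the best constant learning rate makes (\ref{eq:main}) of order at most
\begin{equation}\label{eq:rate}
\frac{L\Delta}R+\frac1R\sqrt{L\Delta\nu\sum_i\frac{p_i^2n_i}{\lambda_i}}+\sqrt{\frac{L\Delta}R\sum_i\frac{p_i^2\tau_i^2(k_i)}{\lambda_i}} .
\end{equation}
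Only the tail contributes to the slow term $R^{-1/2}$.

Algorithm~\ref{alg:2} removes the polynomial dependence on $\nu$ and goes beyond low rank. For finite $\nu$, put $\kappa=1+\ln(1+\Lambda\nu/\epsilon^2)$. Let $m^\circ$ be the least $m\ge1$ such that $m\ge P$ or
\begin{equation}\label{eq:mcirc}
\sum_i\frac{p_i^2}{m\lambda_i}\,\tau_i^2\Big(\Big\lfloor\frac{m\lambda_i}{16\kappa}\Big\rfloor\Big)\le\frac{\epsilon^2}{16}.
\end{equation}

\begin{theorem}\label{thm:2}
(Instance-wise round complexity) Under Assumption~\ref{as:1}, Algorithm~\ref{alg:2} stops almost surely, and its output satisfies $\|\nabla F\|\le24\epsilon$. For an absolute constant $C$, its expected number of rounds is at most
\begin{equation}\label{eq:univ}
m^\star\Big(11\frac{L\Delta}{\epsilon^2}+CP\Lambda(B+\ln n)\ln^2(2P)\Big)
\end{equation}
with the universal learner. With the spectral learner and $\nu<\infty$, it is at most
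\begin{equation}\label{eq:spec}
m^\circ\Big(11\frac{L\Delta}{\epsilon^2}+CP\Lambda\ln^2(2P)\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

The algorithm is not given $m^\star$, $m^\circ$, $\Delta$, $\nu$ or any distance between samples. Uniform sampling is one of the competing designs, so Assumption~\ref{as:2} gives
\[
m^\star\le1+\sum_i\frac{p_i^2\rho^2V_i}{\lambda_i\epsilon^2}.
\]
The leading term of (\ref{eq:univ}) is therefore never of larger order than the round count obtained from (\ref{eq:old}). The same comparison holds for every other design, including those built from the data geometry. The learning cost can dominate when $T\ll n$, and plain SGD may then be faster.

\section{Fundamental Limits for Satellite-Assisted FL}\label{sec:lower}
We now consider every \emph{protocol} that respects the budgets. A node may choose each evaluation using shared randomness, all answers obtained anywhere in earlier rounds, and its own answers in the current round. The output is any function of the answers and the randomness. This covers local steps, momentum, control variates and messages of any size. A protocol must be defined in every dimension $d$, and we take $\w^0=0$.

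\subsection{Optimality of the Leading Term}
Let $\cK$ be a nonempty compact convex set of admissible matrices, and put $m_\cK(\epsilon)=\min_Bm_\cK^B(\epsilon)$. Let $\mathcal L(\cK)$ consist of the losses satisfying Assumption~\ref{as:1} for which every $\K(\w)$ is dominated, in the semidefinite order, by a member of $\cK$. Variance bounds define such classes. So does Assumption~\ref{as:2}, which reads
\[
K_{xx}+K_{x'x'}-2K_{xx'}\le\rho^2\|x-x'\|^2 .
\]

\begin{theorem}\label{thm:3}
(Lower bound for every class) There is an absolute constant $c>0$ such that the following holds for $N\ge2$, every such $\cK$, and $T\ge1/c$. For every protocol with at most $c\,m_\cK(\epsilon)\,T$ rounds, there is a loss in $\mathcal L(\cK)$ on which the output has $\|\nabla F\|>c\epsilon$ with probability at least $3/4$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
\end{IEEEproof}

Choose $B$ with $m_\cK^B(\epsilon)=m_\cK(\epsilon)$. Every loss in $\mathcal L(\cK)$ then has $m^\star\le m_\cK(\epsilon)$. Once $T$ exceeds the second term in the parentheses of (\ref{eq:univ}), the round complexity of $\mathcal L(\cK)$ is therefore
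\begin{equation}
\Theta\big(m_\cK(\epsilon)\,L\Delta/\epsilon^2\big),
\end{equation}
up to absolute constants in the number of rounds and in the accuracy. Algorithm~\ref{alg:2} attains it without being given $\cK$.

In particular, for a loss with $\nu<\infty$ we may take $\cK$ to be the closed convex hull of its own Gram matrices. Knowing this set in advance cannot improve the leading term by more than a constant. This is what we mean by instance optimality. It is relative to Assumption~\ref{as:1}: the hard instances need not have $L$-smooth local losses.

\subsection{Necessity of the Learning Cost}
\begin{theorem}\label{thm:4}
(Price of unknown structure) There is an absolute constant $c>0$ such that the following holds. Let the integer $m$ satisfy $2\le m\lambda_i\le n_i$ for all $i$, and let $T\ge m\Lambda/c$ and $B\ge\log_2n$. For every protocol with at most $mn/64$ rounds, there is a loss satisfying Assumption~\ref{as:1} and $m^\star\le m$ on which the output has $\|\nabla F\|>24\epsilon$ with probability at least $3/4$.
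\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
\end{IEEEproof}

For proportional budgets and $B=O(\ln n)$, the bound (\ref{eq:univ}) is $m^\star(11T+O(n\ln^3n))$. By Theorem~\ref{thm:4}, the second term cannot be replaced by $o(n)$.

\section{Case Studies}\label{sec:cases}
Take $p_i=1/N$, $n_i=n/N$, $\lambda_i=\lambda\ge16$ and $B=\lceil\log_2n\rceil$. Table~\ref{tab} collects the bounds. Its last column uses $\epsilon=n^{-1/2}$, the scale of the statistical error of an empirical gradient.

\begin{table*}[t]
\centering
\caption{Order of the number of rounds needed for gradient norm $O(\epsilon)$. Here $\sigma^2$ bounds $\tr\K_i$. In the last column, all parameters other than $n$ and $\epsilon$ are fixed.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Structure (unknown to the method) & Rounds & $\epsilon=n^{-1/2}$\\
\midrule
Uniform mini-batches \cite{han,ghadimi} & any & $T\big(1+\sigma^2/(N\lambda\epsilon^2)\big)$ & $n^2$\\
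One pass per step & any & $Tn/(N\lambda)$ & $n^2$\\
Theorem~\ref{thm:2} & $s$ hidden features & $(T+\tilde O(n))\big(1+\lambda^{-1}(\rho^2/(N\epsilon^2))^{s/(s+2)}\big)$ & $\tilde O(n^{2-2/(s+2)})$\\
Theorem~\ref{thm:2} & rank $k$ & $(T+\tilde O(n))(1+\kappa k/\lambda)$ & $\tilde O(n)$\\
\bottomrule
\end{tabular}
\end{table*}

\textbf{Uninformative geometry.} Suppose that the samples at each node are at mutual distance one. Assumption~\ref{as:2} then allows orthogonal sample gradients of norm $\rho/\sqrt2$. A rule with $b\le n_i/2$ samples per node has squared error at least
\[
\frac{\rho^2}{2N}\Big(\frac1b-\frac1{n_i}\Big)\ge\frac{\rho^2}{4Nb}.
\]
By Theorem~\ref{thm:3}, no worst-case bound under Assumptions~\ref{as:1} and \ref{as:2} improves on the better of the first two rows of Table~\ref{tab}. The next two cases can occur on this same dataset.

\textbf{Hidden features.} Suppose that Assumption~\ref{as:2} holds with $\|\varphi(x)-\varphi(x')\|$ in place of $\|x-x'\|$, for an unknown map $\varphi$ into $[0,1]^s$. For $1\le k\le n_i$, divide the cube into at most $k$ subcubes of squared diameter at most $4sk^{-2/s}$. Their indicator vectors give $\tau_i^2(k)\le4s\rho^2k^{-2/s}$.

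Split the resulting groups of samples into at most $2k$ cells, each with at most $\lceil n_i/k\rceil$ samples. Draw one sample from each cell and weight it by the cell size. This design has mean squared error at most $8s\rho^2k^{-1-2/s}/N$. Therefore
\begin{equation}\label{eq:hidden}
m^\star=O_s\Big(1+\frac1\lambda\Big(\frac{\rho^2}{N\epsilon^2}\Big)^{s/(s+2)}\Big).
\end{equation}
By (\ref{eq:mcirc}), $m^\circ$ obeys the same bound multiplied by $\kappa$. So the rate $\epsilon^{-4+4/(s+2)}$ is reached in polynomial time, up to one logarithm.

The exponent is optimal even if $\varphi$ is known. Place $2b$ equal groups per node on a grid of spacing at least $\delta=(2b)^{-1/s}$, and give the groups orthogonal gradients of norm $\rho\delta/\sqrt2$. A rule with $b$ samples per node omits at least half of the groups, so its squared error is at least $\rho^2\delta^2/(8Nb)$. Theorem~\ref{thm:3} then matches (\ref{eq:hidden}).

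\textbf{Low rank.} If $\tau_i^2(k)\le\tau^2$ for all $i$, then
\[
m^\circ=O\Big(1+\frac{\kappa k}{\lambda}+\frac{\tau^2}{N\lambda\epsilon^2}\Big).
\]
The total variance enters only through the logarithm $\kappa$. If $\tau=0$ and $\lambda\ge16k$, then (\ref{eq:rate}) already gives the rate $O(1/R)$. For $\tau=0$ and $\epsilon=n^{-1/2}$, Theorem~\ref{thm:2} uses $\tilde O(n)$ evaluations. The general bound for variance reduction \cite{page} is $O(n^{3/2})$, and it requires smooth sample losses.

\section{Conclusion}\label{sec:concl}
We showed that satellite-assisted FL can learn how to sample while it trains. With the aggregation rule of \cite{han}, this replaces the gradient variance by its spectral tail. With audits, it matches the best design for the given loss, with an optimal leading term and a nearly optimal learning cost. The results are theoretical. The constants in the learning cost are large, and storing and handing over Gram matrices has a cost that we did not model. It remains open whether (\ref{eq:univ}) can be attained in polynomial time, and how much further it can be reduced when local or sample losses are smooth.

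\appendices
\section{Proof of Lemma~\ref{lem:bal} and Theorem~\ref{thm:1}}\label{app:1}

\textbf{(i) Proof of Lemma~\ref{lem:bal}.} We use the following result of Bansal and Garg \cite{bansalgarg}, a special case of \cite[Theorem~2.5]{bansal}. \emph{If a subspace of $\R^l$ has dimension less than $l/2$, there is a nonzero $X\succeq0$ with range orthogonal to it and $X\preceq2\diag X$. Such an $X$ can be found by a semidefinite program.}

Let $\Pi=\Pi_q(\Sm)$ and $\phi=b/(2n_i)$, and start from $z=\phi\mathbf1$. While $z$ has more than $2q$ entries in $(0,1)$, apply the result on those coordinates to the restriction of the range of $\Pi$. Pad $X$ with zeros and write $X=\sum_jy_jy_j^\top$ with $y_j\ne0$. Then $\Pi y_j=0$.

Let $s_j^\pm>0$ be maximal with $z\pm s_j^\pm y_j\in[0,1]^{n_i}$. Choose $j$ with probability proportional to $1/(s_j^+s_j^-)$, and move to $z\pm s_j^\pm y_j$ with probability $s_j^\mp/(s_j^++s_j^-)$. The increment has mean zero, and its covariance is a multiple of $X$. Each move makes another entry integral, so there are at most $n_i$ moves.

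The final $z$ satisfies $\E z=\phi\mathbf1$ and $\Pi(z-\phi\mathbf1)=0$. Summing the covariances of the martingale increments gives
\[
\Cov(z)\preceq2\diag\Cov(z)\preceq2\phi\I,
\]
since $\E z_x^2\le\phi$. As $\Pi\Cov(z)=0$, it follows that $\Cov(z)\preceq2\phi(\I-\Pi)$.

Because $\Pi\mathbf1=\mathbf1$, we have $\sum_xz_x=b/2$. So $z$ has at most $b/2+2q\le3b/4$ nonzero entries. Use the weights $2z_x/b$. The error is $\frac2b\sum_x(z_x-\phi)\xi_x(\w)$. It has mean zero and second moment
\[
\frac{4n_i}{b^2}\tr(\Cov(z)\K_i)\le\frac4b\tr((\I-\Pi)\K_i).
\]

\textbf{(ii) Descent.} Given the past, the $\tilde\g_i^r$ are independent and unbiased. Let $v_i^r=\E\|\tilde\g_i^r-\nabla\ell_i(\w^r)\|^2$. Smoothness and $\eta_r\le1/L$ give
\begin{align*}
\E F(\w^{r+1})\le{}&\E F(\w^r)-\frac{\eta_r}2\E\|\nabla F(\w^r)\|^2\\
&+\frac{L\eta_r^2}2\sum_ip_i^2v_i^r .
\end{align*}
After summing over $r$, it remains to show $\sum_r\eta_r^2v_i^r\le\Omega_i$. For $i\notin\mathcal B$ this is the variance formula for sampling without replacement. For $i\in\mathcal B$, the bound $4\tr\bar\M_i$ follows directly from Lemma~\ref{lem:bal}. We now prove the other bound, dropping the index $i$ except in $n_i$.

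\textbf{(iii) Reduction to the stored models.} Set $\M^r=0$ for $r\ge R$. Let $\hat\M_t=H\M^{r_t}$ and $\Sm_t=\sum_{t'\le t}\hat\M_{t'}$, both zero for $t<0$. Let $\Sm$ be the final sum. Epoch $t$ uses the projector $\Pi^t=\Pi_{2k}(\Sm_{t-2})$.

The index $r_t$ first affects a mini-batch in epoch $t+2$. It is therefore independent of $\Pi^t$ and the models of epoch $t$, taken jointly. Consequently $\E\Sm=\bar\M$, and Lemma~\ref{lem:bal} gives
\begin{equation}\label{eq:red}
\sum_r\eta_r^2v^r\le4\,\E\sum_t\tr\big((\I-\Pi^t)\hat\M_t\big).
\end{equation}

\textbf{(iv) A pathwise bound.} Fix an outcome. Put $\beta=\max_r\|\M^r\|$, which we may assume positive, and define
\[
\gamma=\max\{\sigma_{2k}(\Sm),2H\beta\},\qquad \Phi(X)=\gamma\tr(\I-e^{-X/\gamma}).
\]
Since $\sigma_{2k}(\Sm_{t-2})\le\gamma$, we have $e^{-\Sm_{t-2}/\gamma}\succeq e^{-1}(\I-\Pi^t)$. The matrix $\A=\hat\M_{t-1}+\hat\M_t$ satisfies $0\preceq\A\preceq\gamma\I$, so $e^{-\A/\gamma}\preceq\I-(1-e^{-1})\A/\gamma$. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices now yields
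\begin{align*}
\Phi(\Sm_t)-\Phi(\Sm_{t-2})&\ge(1-e^{-1})\tr(e^{-\Sm_{t-2}/\gamma}\A)\\
&\ge\frac{1-e^{-1}}e\tr\big((\I-\Pi^t)\hat\M_t\big).
\end{align*}
The left sides sum to at most $2\Phi(\Sm)$. As $8e/(1-e^{-1})<35$, the right side of (\ref{eq:red}) is at most $35\,\E\Phi(\Sm)$.

Each eigenvalue contributes at most $\min\{\sigma_j,\gamma\}$ to $\Phi(\Sm)$. Also $k\sigma_{2k}(\Sm)\le\tail_k(\Sm)$ and $2kH\le n_i/2+2k\le5n_i/8$. Hence
\[
\Phi(\Sm)\le k\gamma+\tail_k(\Sm)\le2\tail_k(\Sm)+\tfrac58n_i\beta .
\]
By (\ref{eq:tail}), $\tail_k$ is concave, so $\E\tail_k(\Sm)\le\tail_k(\bar\M)$. This proves (\ref{eq:omega}).

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
Let $\bar m$ denote $m^\star$ or $m^\circ$, according to the learner. In both cases $\bar m\le P$. We first verify two properties.
\begin{itemize}
\item[(A)] At an unflagged point, a fresh rule misses with probability at most $1/8$.
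\item[(B)] At a level $m\ge\bar m$, fewer than $mu$ updates can occur.
\end{itemize}

\textbf{(i) The universal learner.} Property (A) holds by definition. For (B), let $\pi^\star$ be a design on $\cA^B_{m^\star}\subseteq\cA_m^B$ that satisfies (\ref{eq:mstar}). Let $E$ be the set of rules that miss at an update point. By (\ref{eq:err}) and Markov's inequality, $\pi^\star(E)\le1/25$, whereas $\pi(E)>1/8$. The update changes the relative entropy $\mathrm{KL}(\pi^\star\|\pi)$ by
\[
\pi^\star(E)\ln2+\ln\Big(1-\frac{\pi(E)}2\Big)\le\frac{\ln2}{25}-\frac1{16}<-\frac1{30}.
\]
The relative entropy is nonnegative and is initially at most $\ln|\cA_m^B|$. Now (B) follows from (\ref{eq:count}).

\textbf{(ii) The spectral learner.} At an unflagged point, Lemma~\ref{lem:bal} and independence bound the mean squared error by $3\epsilon^2$. Since $3/25<1/8$, (A) holds.

If $m\ge P$, no point is flagged. Otherwise (\ref{eq:mcirc}) holds at level $m\ge m^\circ$, because its left side is nonincreasing in $m$. Suppose that $U=m\Lambda$ updates occur, and let $\Sm_i$ denote the final matrices. With $k_i=\lfloor m\lambda_i/(16\kappa)\rfloor$, we get from (\ref{eq:tail}), (\ref{eq:tau}) and (\ref{eq:mcirc}) that
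\begin{equation}\label{eq:specfacts}
\sum_i\tail_{k_i}(\Sm_i)\le\frac U{12},\qquad\|\Sm_i\|\le\frac{\Lambda\nu}{\epsilon^2}.
\end{equation}
Fix $i$ and put $\gamma=\max\{1,\sigma_{q_i}(\Sm_i)\}$. For each intermediate matrix $X\preceq\Sm_i$ we have $\I-\Pi_{q_i}(X)\preceq2\gamma(\gamma\I+X)^{-1}$. Since $\det(\I+Y)\ge1+\tr Y$ for $Y\succeq0$, an update raises $\ln\det(\I+X/\gamma)$ by at least
\[
\ln\Big(1+\frac{\delta_i}{2\gamma}\Big)\ge\frac{\min\{\delta_i,1\}}{3\gamma}.
\]
The final log-determinant is at most $k_i(\kappa-1)+\tail_{k_i}(\Sm_i)/\gamma$. Moreover $k_i\kappa\le q_i$, so
\[
k_i(\kappa-1)\sigma_{q_i}(\Sm_i)\le(q_i-k_i)\sigma_{q_i}(\Sm_i)\le\tail_{k_i}(\Sm_i).
\]
Thus the sum of $\min\{\delta_i,1\}$ over all updates is at most $6\tail_{k_i}(\Sm_i)+3k_i\kappa$. Every update has $\sum_i\min\{\delta_i,1\}\ge1$. Summing over $i$ and using (\ref{eq:specfacts}) gives $U\le U/2+3m\Lambda/16$, a contradiction. This proves (B).

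\textbf{(iii) Audits are rarely wasted.} Call a trial \emph{wasted} if it is unproductive and leads to neither an output nor an update. We show that, given the past, this has probability at most $1/h$.

Condition on the history at the start of a block, and number its steps $0,\dots,h-1$. Let $G_s=\|\nabla F(\vv_s)\|/\epsilon$, so that $|G_{s+1}-G_s|\le1$. Let $I_s$ indicate a miss. Suppose that all $G_s>24$. If $I_s=0$, then
\[
\langle\nabla F(\vv_s),\g/\|\g\|\rangle\ge\|\g\|-5\epsilon\ge(G_s-10)\epsilon .
\]
If $I_s=1$, the inner product is at least $-G_s\epsilon$. By smoothness, step $s$ lowers $F$ by at least $(G_s(1-2I_s)-10.5)\epsilon^2/L$. The block is therefore productive unless
\begin{equation}\label{eq:unlucky}
\sum_sG_sI_s>\frac14\sum_sG_s .
\end{equation}
So a wasted trial contains a block in which no point is flagged, all $G_s>24$, and (\ref{eq:unlucky}) holds. Denote this event for the present block by $\mathcal U$.

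Let $\bar G=\lceil\max_sG_s\rceil$, which has at most $h$ possible values given $G_0$. On $\mathcal U$ we have $\sum_sG_s\ge\sqrt h\,\bar G$. This is clear if $\bar G\le24\sqrt h$. Otherwise, take $\lceil2\sqrt h\rceil\le h$ consecutive indices that include a maximizer. Each of them has $G_s\ge\bar G-3\sqrt h\ge\bar G/2$.

Fix a possible value $g\ge1$ of $\bar G$. Put $c_s=G_s/g$ if $G_s\le g$ and $\vv_s$ is unflagged, and $c_s=0$ otherwise. The number $c_s\in[0,1]$ is determined before the rule of step $s$ is drawn. By (A), the conditional mean of $2^{c_sI_s}$ is at most $1+c_s/8\le e^{c_s/8}$. Hence
\[
Z=\exp\Big(\ln2\sum_sc_sI_s-\frac18\sum_sc_s\Big)
\]
has mean at most one. On $\mathcal U\cap\{\bar G=g\}$,
\[
\ln Z\ge\Big(\frac{\ln2}4-\frac18\Big)\sqrt h\ge\frac{\sqrt h}{21}.
\]
Markov's inequality and a union bound over $g$ give $\Pr(\mathcal U)\le he^{-\sqrt h/21}$. A trial has at most $(P+h)/h$ blocks, so the claim follows from (\ref{eq:h}).

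\textbf{(iv) Counting rounds.} By (B), the level stays below $2\bar m\le2P$. Summing over the levels, at most $U'=4\bar mu$ trials end in an update or an output.

Step~1 of a trial takes $mH$ rounds, where $P\le mH\le P+mh\le3hP$. Step~2 takes $P$ rounds. Step~3 takes at most $(\lceil\log_2P\rceil+h)P\le2hP$ rounds.

Consider the first $j$ trials, or all of them if there are fewer. Let $Y$ be the number of rounds they spend in Step~1, and let $W$ be the number of wasted trials among them. Productive trials contain at most $T$ steps in total, because they lower $F(\w)$ by at least $\epsilon^2/L$ per step. The length of a trial is known when it starts, so by (iii) the wasted trials contribute at most $\E Y/h\le\E Y/4$ to $\E Y$. Thus
\[
\E Y\le\tfrac43(2\bar mT+3hPU'),\qquad \E W\le\frac{\E Y}{hP}.
\]
The expected number of rounds is at most
\begin{align*}
P+2\E Y+2hP(\E W+U')&\le P+4\E Y+2hPU'\\
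&\le\bar m(11T+76hPu).
\end{align*}
Letting $j\to\infty$ proves almost sure termination, (\ref{eq:univ}) and (\ref{eq:spec}). The gradient at the output has been computed exactly in Step~3.

\section{Proof of Theorems~\ref{thm:3} and \ref{thm:4}}\label{app:3}

\textbf{(i) A chain with prescribed noise.} Fix a length $Q$, a unit vector $e_0\in\R^q$, and vectors $v_x^t\in\R^q$ with $\sum_x\mu_xv_x^t=e_0$ for $t=1,\dots,Q$. Let $U_1,\dots,U_Q$ be independent, uniformly random linear isometries from $\R^q$ into $\R^{d_0}$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

For $\w=(w_1,\dots,w_Q)$ with $w_t\in\R^{d_0}$, put
\begin{gather*}
y_t=\frac{w_t}{\sqrt{1+\|w_t\|^2}},\quad\theta_t=\langle U_te_0,y_t\rangle,\quad\psi_t=\psi(\theta_t),\\
\psi_0=1,\qquad\chi_t=\psi_{t-1}\prod_{s=t}^Q(1-\psi_s).
\end{gather*}
Define
\begin{align}
f(\w)&=\frac{\|\w\|^2}8-\sum_{t=1}^Q\psi_{t-1}(1+\theta_t),\\
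f_x(\w)&=f(\w)-\sum_{t=1}^Q\chi_t\langle U_t(v_x^t-e_0),y_t\rangle .
\end{align}
Then $\sum_x\mu_xf_x=f$. Let $f_x^{[t]}$ be obtained from $f_x$ by replacing $\psi_s$ with $0$ for all $s\ge t$.

\begin{lemma}\label{lem:chain}
There are absolute constants $C_1,C_2$ with the following properties.
\begin{itemize}
\item[(a)] $f$ is $C_1$-smooth, and $f(0)-\inf f\le2Q$.
\item[(b)] If $\theta_Q<1/2$, then $\|\nabla f(\w)\|>1/10$.
\item[(c)] If $v_x^t=v_x$ for all $t$ and $x$, then $\nabla f_x=\nabla f-A(\w)(v_x-e_0)$ for a linear map $A(\w)$ of norm at most $C_2$.
\item[(d)] The function $f_x^{[t]}$ is determined by $(U_s,v_x^s)_{s<t}$ and $U_tv_x^t$. It agrees with $f_x$ near any point where $\theta_s<1/4$ for all $s\ge t$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The map $w_t\mapsto y_t$ is $1$-Lipschitz, and its second derivative is bounded independently of $d_0$. So the Hessian of $f$ is block tridiagonal with uniformly bounded blocks. Also $f(0)=-1$ and $f\ge-2Q$.

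(b) Let $t$ be the first index with $\theta_t<1/2$, so that $\psi_{t-1}=1$. Write $e=U_te_0$. Since $\psi'\ge0$ and $|\theta_s|<1$ for all $s$,
\[
\nabla_{w_t}f=\frac{w_t}4-\beta(e-\theta_ty_t)\quad\text{with}\quad\beta\ge\frac1{\sqrt{1+\|w_t\|^2}} .
\]
If $\|w_t\|\le1$, then $\theta_t^2\le1/2$. The component along $-e$ is then at least $\frac1{2\sqrt2}-\frac14>\frac1{10}$.

If $\|w_t\|>1$, let $\vartheta\in[0,\pi]$ be the angle between $e$ and $w_t$. Then $\cos\vartheta=\theta_t/\|y_t\|<1/\sqrt2$. The component along $w_t$ is
\[
\frac{\|w_t\|}4-\beta(1-\|y_t\|^2)\cos\vartheta\ge\frac14-\beta\sin\vartheta,
\]
and the orthogonal component has norm $\beta\sin\vartheta$. One of the two is at least $1/8$.

(c) Define $A(\w)\zeta=\nabla\sum_t\chi_tg_t$, where $g_t=\langle U_t\zeta,y_t\rangle$. For a unit vector $\zeta$ we have $|g_t|\le1$ and $\|\nabla g_t\|\le1$. Put $\omega_s=\prod_{l>s}(1-\psi_l)$. Telescoping gives $\sum_t\chi_t\le1$ and $\sum_{s\ge1}\psi_s\omega_s\le1$. In particular $\|\sum_t\chi_t\nabla g_t\|\le1$.

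With $g_{Q+1}=0$, the partial derivative of $\sum_t\chi_tg_t$ in $\psi_s$ is
\[
\omega_s\Big(g_{s+1}-\sum_{t\le s}g_t\,\psi_{t-1}\prod_{l=t}^{s-1}(1-\psi_l)\Big).
\]
The coefficients in the inner sum add up to one, so its absolute value is at most $2\omega_s$. The gradients $\nabla\psi_s$ lie in different blocks. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$. Therefore
\[
\Big\|\sum_tg_t\nabla\chi_t\Big\|^2\le8\|\psi''\|_\infty\sum_{s\ge1}\psi_s\omega_s^2\le8\|\psi''\|_\infty .
\]

(d) After the replacement, the terms with index above $t$ vanish. The two terms with index $t$ combine to $-\psi_{t-1}(1+\langle U_tv_x^t,y_t\rangle)$. The second claim holds because $\psi=0$ on $(-\infty,1/4]$.
\end{IEEEproof}

For a scale $\alpha>0$, we use the losses
\begin{equation}
\ell(x;\w)=\frac{C_1\alpha^2}Lf_x\Big(\frac{L\w}{C_1\alpha}\Big).
\end{equation}
Their gradients are $\alpha\nabla f_x$. Assumption~\ref{as:1} holds if $Q\le L\Delta/(2C_1\alpha^2)$. Below, points are written in the coordinates of $f$.

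\textbf{(ii) Reference runs.} In a \emph{reference run}, each evaluation is assigned an index $t$ and is answered with $f_x^{[t]}$. The output is assigned the index $Q$. A point with index $t$ is \emph{premature} if $\theta_s\ge1/4$ for some $s\ge t$. If no point is premature, Lemma~\ref{lem:chain}(d) and induction show that the true run equals the reference run. By Lemma~\ref{lem:chain}(b), the output then has $\|\nabla F\|>\alpha/10$.

Suppose that a point is chosen knowing $U_s$ only through its values on adaptively chosen vectors. Suppose also that their span $W$ always satisfies
\begin{equation}\label{eq:angle}
\|\Pi_We_0\|\le1/8 .
\end{equation}
This includes the case $W=\{0\}$. Composing $U_s$ with an orthogonal map that fixes $U_sW$ pointwise leaves these observations unchanged. So, conditionally on them, $U_s(\I-\Pi_W)e_0$ is uniform on a sphere of radius at most one in $(U_sW)^\perp$. By (\ref{eq:angle}) and Chebyshev's inequality,
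\[
\Pr(\theta_s\ge1/4)\le\frac{64}{d_0-q}.
\]
A run of $R$ rounds has at most $R\Lambda+1$ points. If (\ref{eq:angle}) holds for every point and every $s$ at or above its index, a large $d_0$ makes the probability of a premature point at most $1/8$. Finally, a lower bound on the failure probability for a random loss also holds for some fixed loss, by averaging.

\textbf{(iii) Theorem~\ref{thm:3} when $m_\cK(\epsilon)\ge2$.} Let $m=m_\cK(\epsilon)-1$. For each $B$, no design on the finite set $\cA_m^B$ satisfies (\ref{eq:mstar}). The expectation there is bilinear in $(\pi,\K)$. The minimax theorem therefore gives $\K^B\in\cK$ with $\av^\top\K^B\av\ge\epsilon^2$ for all $\av\in\cA_m^B$. By compactness and density, a limit point $\K\in\cK$ satisfies
\begin{equation}\label{eq:hardK}
\av^\top\K\av\ge\epsilon^2\quad\text{for all }\av\in\cA_m .
\end{equation}
Write $\K$ as the Gram matrix of vectors $\zeta_x\in\R^n$. They sum to zero on each $D_i$. Let $\mathbf p=(p_i)_i$, and let $\mathbf e_i$ be the standard basis of $\R^N$. For a large number $M$ and $x\in D_i$, set
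\[
e_0=(1,0,0),\qquad v_x^t=v_x=\Big(1,\frac{12\zeta_x}\epsilon,M(\mathbf e_i-\mathbf p)\Big).
\]
Then $\sum_x\mu_xv_x=e_0$. Take $\alpha=\epsilon/(12C_2)$ and $Q=\lfloor L\Delta/(2C_1\alpha^2)\rfloor$. By Lemma~\ref{lem:chain}(c), the centered gradients are $-A(\w)(0,\zeta_x,0)/C_2$. Hence $\K(\w)\preceq\K$ everywhere, and the loss belongs to $\mathcal L(\cK)$.

Let $X$ contain at most $m\lambda_i$ samples of each $D_i$. We claim that $W=\operatorname{span}\{v_x:x\in X\}$ satisfies (\ref{eq:angle}) for large $M$. For a vector $z$ supported on $X$, put $s_i=\sum_{x\in D_i}z_x$ and $s=\sum_is_i$. Then
\begin{align}
\Big\|e_0-\sum_xz_xv_x\Big\|^2={}&(1-s)^2+\frac{144}{\epsilon^2}z^\top\K z\nonumber\\
&+M^2\sum_i(s_i-sp_i)^2.\label{eq:dist}
\end{align}
Consider the subspace of $\R^X$ on which all $s_i=sp_i$. There $z/s\in\cA_m$ if $s\ne0$. By (\ref{eq:hardK}), the expression (\ref{eq:dist}) is at least $(1-s)^2+144s^2\ge144/145$ on this subspace.

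An unconstrained minimizer has value at most one, so it lies within $O(1/M)$ of the subspace. Projecting it there changes the square root of the sum of the first two terms by $O(1/M)$. There are finitely many sets $X$. For large $M$, the minimum is therefore at least $63/64$ for all of them, which proves the claim.

Now let $R\le m(Q-1)$, and assign the index $t$ to rounds $(t-1)m+1,\dots,tm$. By Lemma~\ref{lem:chain}(d), a point with index $t$ is independent of $U_s$ for $s>t$. It depends on $U_t$ only through the vectors $U_tv_x$ for $x$ in a set $X$ as above. The output is independent of $U_Q$. Part (ii) shows that $\|\nabla F\|>\epsilon/(120C_2)$ with probability at least $7/8$.

Finally, $m\ge m_\cK(\epsilon)/2$. For a small absolute $c$ and $T\ge1/c$, we also have $Q-1\ge2cT$. This proves the theorem in the present case.

\textbf{(iv) Theorem~\ref{thm:3} when $m_\cK(\epsilon)=1$.} Keep $\alpha$ and $Q$. Take $q=1$ and $e_0=1$, and let $i(t)$ alternate between nodes $1$ and $2$. Set $v_x^t=1/p_{i(t)}$ for $x\in D_{i(t)}$, and $v_x^t=0$ otherwise. All samples of a node have the same loss, so $\K(\w)=0$.

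In round $t=1,\dots,Q-1$, assign the index $t+1$ to node $i(t)$ and the index $t$ to all other nodes. By induction, the answers before round $t$ depend only on $U_1,\dots,U_{t-1}$. By Lemma~\ref{lem:chain}(d), so do the answers of the other nodes in round $t$, while those of node $i(t)$ depend only on $U_1,\dots,U_t$. Each point is thus independent of all $U_s$ with $s$ at or above its index. Part (ii) applies to every protocol with at most $Q-1$ rounds.

\textbf{(v) Theorem~\ref{thm:4}.} Take $q=1$, $e_0=1$, $\alpha=240\epsilon$ and $Q=\sum_i(m\lambda_i-1)$. Assumption~\ref{as:1} holds because $T\ge m\Lambda/c$. Give the first $m\lambda_1-1$ links to node $1$, the next $m\lambda_2-1$ to node $2$, and so on. Let $i(t)$ be the owner of link $t$.

Draw independent uniform samples $x_t\in D_{i(t)}$. Set $v_x^t=1/\mu_x$ for $x=x_t$, and $v_x^t=0$ otherwise. All samples other than the $x_t$ have the same loss. At each node, put $z_x=1$ on the chosen samples, and give one unchosen sample a weight equal to the number of unchosen samples. This rule lies in $\cA_m^B$ and is exact, so $m^\star\le m$.

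Order the evaluations of each round by node, from $N$ down to $1$. Their index is given by a counter that starts at $1$ and moves from $t$ to $t+1$ just after $x_t$ is evaluated with index $t$. Stop the reference run if the counter exceeds $Q$. While the counter equals $t$, the chosen points do not depend on $U_t,\dots,U_Q$. By (ii), a premature point has probability at most $1/8$.

Until link $t$ is completed, the answers also do not depend on $x_t$. So the link is completed within $n_{i(t)}/16$ evaluations of its owner with probability at most $1/16$. Call it \emph{fast} in that case. Give link $t$ the weight $n_{i(t)}/\lambda_{i(t)}$. The total weight is
\[
\Sigma=\sum_i(m\lambda_i-1)\frac{n_i}{\lambda_i}\ge\frac{mn}2 .
\]
By Markov's inequality, the fast links have total weight at most $\Sigma/2$ with probability at least $7/8$.

Because of the chosen order, in each round at most one node makes evaluations while it owns the current link. On the event above, completing all links therefore takes more than $\Sigma/32\ge mn/64$ rounds. Hence, with probability at least $3/4$, the reference run is not stopped and has no premature point. The output then has $\|\nabla F\|>\alpha/10=24\epsilon$, as claimed.

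\end{document}
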